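# Convex Hulls of Gas Compressor Stations: Exponentially Many Power Cones and Compact Linear Relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Okumuşoğlu and Kocuk proved that the convex hull of the feasible set of one gas compressor can be written with a constant number of power cones, for every exponent in the fuel law. We study how far this result extends to a station of $n$ parallel units with a common, variable pressure ratio. First, we show that for an irrational exponent, every exact formulation needs at least $2^{n-1}$ power or exponential cones, even if linear, second-order cone and semidefinite constraints of any size are free. The disjunctive formulation attains this bound up to a factor of eight. The bound also holds for a rational exponent whose denominator is large in terms of the size of the semidefinite part. Second, we show that the exponential growth is caused by exactness alone. For every fixed exponent and fixed pressure bounds, the hull has an outer-approximation with error $\varepsilon$ whose extended formulation has $O(n^5\log^5(1/\varepsilon))$ linear inequalities.

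## 1 Introduction

The fuel burned by compressors is a major cost in gas transportation, and its nonconvex law is an obstacle to global optimization. Okumuşoğlu and Kocuk [1] gave an exact power cone description of the convex hull for one compressor, together with a second-order cone outer-approximation. Their model has one unit per station, whereas real stations can run several units in parallel [2]. Three features govern the passage to such stations:

- **Common pressure ratio**: The fuel of each unit is its flow times a function of the shared ratio, so the units cannot be convexified independently.
- **Many load patterns**: At an extreme point, each unit carries zero or full flow. The argument of [1] therefore produces about $2^n$ disjunctions.
- **Real exponent**: The exponent in the fuel law is a physical parameter. The size of the exact description in [1] does not depend on it, and one would like to keep this property.

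Linear optimization over a station is nevertheless easy. One pressure can be taken at a bound, and the best load of each unit switches at most once as the ratio grows. It is thus natural to expect a compact conic formulation.

### 1.1 Literature Review

Convex hulls of unions are usually modeled by disjunctive programming [3], which is known to be essentially optimal for a union of two polytopes [4]. The positive result closest to our setting is due to Dey and Khajavirad [5]. They convexify box-constrained quadratic programs with one convex square term using exponentially many second-order cones; see [6] for semidefinite extensions. The valid inequalities that we use come from the envelopes of supermodular functions [7, 8].

Lower bounds for conic formulations rest on the duality argument of Gouveia, Parrilo and Thomas [9], who also used the algebraic degree of the boundary as an obstruction. Fawzi [10], Averkov [11] and Saunderson [12] showed that certain sets have no formulation by cones with short chains of faces. We borrow their idea of tracking the faces that contain the lifted points. For combinatorial polytopes, there are strong lower bounds on the size of semidefinite formulations [13, 14, 15]. The number of second-order cones needed for one rational power cone is studied in [16]. We know of no earlier exponential lower bound on the number of power cones that holds when semidefinite constraints are unrestricted.

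Ben-Tal and Nemirovski [17] used symmetry to approximate a three-dimensional second-order cone with $O(\log(1/\varepsilon))$ linear inequalities. For a station, approximating the disjunctive formulation cone by cone retains the factor $2^n$. Discretizing the ratio removes this factor but costs a power of $1/\varepsilon$.

### 1.2 Our Contributions

- **Exact formulations**: Theorem 1 shows that for an irrational exponent, $2^{n-1}$ power or exponential cones are necessary, even when all convex semialgebraic constraints are free. It also shows that $4(2^n-1)$ power cones suffice. Hence no formulation in the standard cones has subexponential size uniformly in the exponent. For rational exponents, the lower bound holds under the restrictions on the free constraints listed in Section 2.2.
- **Outer-approximations**: Theorem 2 gives a linear relaxation of size polynomial in $n$ and $\log(1/\varepsilon)$, for every fixed exponent and fixed pressure bounds. It combines the scale invariance of the fuel law, in the spirit of [17], with modular hashing as in [18].

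Section 2 defines the station and the formulations that we allow. Section 3 proves the two theorems, and Section 4 lists open questions.

## 2 Problem Formulation

### 2.1 Problem Setting

Consider $n\ge1$ units in parallel from node $i$ to node $j$. As in [1], the squared pressures lie in the polygon

$$\Pi:=\{(\pi_i,\pi_j)\in[\underline\pi_i,\bar\pi_i]\times[\underline\pi_j,\bar\pi_j]:\ \underline r\le \pi_j/\pi_i\le\bar r\},$$

where $\underline\pi_i,\underline\pi_j>0$ and $\underline r>1$. **We assume throughout that $\pi_j/\pi_i$ takes more than one value on $\Pi$.** Unit $k$ has flow $f_k$, fuel consumption $l_k$, capacity $\bar f_k>0$ and fuel coefficient $H_k>0$. The exponent $\kappa\in(0,1)$ is denoted by $\hat\kappa$ in [1]. The *station set* is

$$\mathcal S_n:=\{(\pi_i,\pi_j,f,l)\in\Pi\times\mathbb R^n\times\mathbb R^n:\ 0\le f_k\le\bar f_k,\ \ l_k=H_k((\pi_j/\pi_i)^\kappa-1)f_k\ \ \forall k\}.$$

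For $n=1$, this is the forward part $\mathcal L^+_{ij}$ of the compression set in [1]. Switching decisions and reverse flows are discussed in Remark 2.

### 2.2 Conic Formulations

We call a pointed closed convex cone *simple* if it has at most countably many faces of dimension two or more. Every pointed closed convex cone of dimension three is simple, because a planar convex body has at most countably many edges. This covers the power cones with arbitrary exponents and the exponential cone. Second-order cones and $p$-norm cones of any dimension are also simple, and so is every face of a simple cone.

A *formulation with $N$ cones* of a set $\mathcal X$ is a description

$$\mathcal X=\{x:\ \exists w,\ \ v=(x,w)\in\mathcal F\cap\mathcal Q,\ \ A_\nu(v)\in K_\nu,\ \nu=1,\dots,N\}.\tag{1}$$

Here $\mathcal Q$ is a polyhedron, the maps $A_\nu$ are affine, the cones $K_\nu$ are simple, and $\mathcal F$ is a convex set that we call the *free part*. Coefficients are arbitrary real numbers. We count neither variables nor linear constraints.

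The formulation is *admissible* in each of the following cases:

- **(A)** The exponent $\kappa$ is irrational and $\mathcal F$ is semialgebraic. For example, $\mathcal F$ may be given by any number of second-order cone and semidefinite constraints.
- **(B)** The exponent $\kappa$ is rational, $\mathcal F$ is given by a linear matrix inequality of order $\sigma$, and the reduced denominator of $\kappa$ exceeds $q(\sigma)$. The number $q(\sigma)$ depends only on $\sigma$ and is defined in the proof of Lemma 3.
- **(C)** The exponent $\kappa$ is arbitrary and $\mathcal F$ is the whole space. In this case, second-order cones are counted among the $K_\nu$.

## 3 Main Results

Section 3.1 reduces the station to a normalized set and derives valid inequalities for it. We then treat exact formulations in Section 3.2 and outer-approximations in Section 3.3.

### 3.1 Notation and valid inequalities

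Let $\alpha\in\{1/\kappa,-1/\kappa\}$ and $\varphi(\theta)=\theta^\alpha$, so that $\varphi''>0$ on $(0,\infty)$. For a compact interval $J\subset(0,\infty)$, define

$$x(z,\theta):=(\theta,\varphi(\theta),z,\theta z),\qquad \mathcal C_m:=\operatorname{conv}\{x(z,\theta):z\in\{0,1\}^m,\ \theta\in J\}.$$

We denote the coordinates by $(\theta,\rho,z,y)$.

**Lemma 1.**

1. *The set $\operatorname{conv}(\mathcal S_n)$ is the convex hull of at most four affine images of sets $\mathcal C_n$. In each image, one squared pressure is constant, the other is a multiple of $\rho$, and $(f,l)$ depends only on $(z,y)$.*
2. *Some face of $\operatorname{conv}(\mathcal S_n)$ is affinely isomorphic to a set $\mathcal C_{n-1}$ whose interval $J$ has positive length.*

*Proof.* Put $\theta=(\pi_j/\pi_i)^\kappa$, $z_k=f_k/\bar f_k$ and $y_k=(f_k+l_k/H_k)/\bar f_k$. The fuel equations become $y=\theta z$.

(1) We argue as in [1, Lemma 1]. For fixed pressures the equations are linear, so it suffices to take $z\in\{0,1\}^n$. Scaling both pressures preserves $\theta$, so it also suffices to take $(\pi_i,\pi_j)$ on one of the four sides of the box. On such a side, either $\pi_i$ is constant and $\pi_j=\pi_i\theta^{1/\kappa}$, or $\pi_j$ is constant and $\pi_i=\pi_j\theta^{-1/\kappa}$.

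(2) Some side of the box meets $\Pi$ in a segment of positive length. Indeed, if $\Pi$ is two-dimensional, at most two of its edges come from the ratio bounds. If $\Pi$ is a segment, some constraint is tight on all of it, and by assumption this is not a ratio bound. Take the face defined by this side and by $f_n=\bar f_n$. On it we have $\theta=y_n$. ∎

From now on, $J$ has positive length unless stated otherwise. We identify an affine function $g$ of $(\theta,\rho,z,y)$ with its values at the points $x(z,\theta)$:

$$g(z,\theta)=\gamma\varphi(\theta)+\ell_0(\theta)+\sum_k z_k\ell_k(\theta),\qquad \ell_0,\dots,\ell_m\text{ affine}.$$

We call $\gamma$ its *weight*. A *literal* is one of the functions $z_k$ and $1-z_k$. The gap between $\varphi$ and its tangent at $t$ is

$$D(\theta,t):=\varphi(\theta)-\varphi(t)-\varphi'(t)(\theta-t)=\int_\theta^t\varphi''(\tau)(\tau-\theta)\,d\tau .$$

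Given *breakpoints* $\theta_0\le\dots\le\theta_m$ in $J$ and literals $\zeta_1,\dots,\zeta_m$, the associated *chain function* is

$$g(z,\theta):=D(\theta,\theta_0)+\sum_{k=1}^m\zeta_k\big(D(\theta,\theta_k)-D(\theta,\theta_{k-1})\big).\tag{2}$$

It is an affine function of weight one. Define $\chi(t)$ to be $1$ for $t<\theta_0$, to be $\zeta_k$ for $\theta_{k-1}\le t<\theta_k$, and to be $0$ for $t\ge\theta_m$. Then

$$g(z,\theta)=\int_0^\infty\varphi''(t)\,(t-\theta)\,\big(\chi(t)-\mathbf 1[t<\theta]\big)\,dt.\tag{3}$$

**Lemma 2.** *The integrand in (3) is nonnegative, so $g\ge0$ on $\mathcal C_m$. Moreover, if $\zeta_k=1$ and $\zeta_{k+1}=\dots=\zeta_m=0$ at $z$, then*

$$g(z,\theta_k)\le\Gamma(\theta_{k-1}-\theta_0),\qquad\text{where }\Gamma:=|J|\max_J\varphi''.$$

*Proof.* The last factor in (3) is nonpositive for $t<\theta$ and nonnegative for $t\ge\theta$. In the second statement, the integrand is at most $\Gamma$ and vanishes outside $[\theta_0,\theta_{k-1}]$. ∎

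### 3.2 Exact convexification of the feasible set of a station

Our first main result determines the number of cones up to a constant factor.

**Theorem 1.** *Every admissible formulation of $\operatorname{conv}(\mathcal S_n)$ has at least $2^{n-1}$ cones. Conversely, for every $\kappa\in(0,1)$, this set has a formulation by linear constraints and at most $4(2^n-1)$ three-dimensional power cones.*

The proof shows that every load pattern needs a cone of its own. The free part cannot produce the graph of $\varphi$, so some counted cone must produce it for each pattern. Chain functions with widely separated scales then prevent another pattern from using the same cone in this way. We start with the free part.

**Lemma 3.** *Assume (A), (B) or (C). Let $R\subseteq\mathbb R^2$ be an affine image of the intersection of $\mathcal F$ with an affine subspace. If $R$ contains infinitely many points $(\theta,\varphi(\theta))$ with $\theta\in J$, then all but finitely many of them lie in $\operatorname{int}(R)$.*

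*Proof.* The set $R$ is convex and contains three noncollinear points, so it has interior. In case (C), it is therefore the whole plane.

In case (A), the set $R$ is semialgebraic by quantifier elimination. Hence a nonzero polynomial $P$ vanishes on its boundary.

In case (B), we can write

$$R=\Big\{(\theta,\rho):\exists w\in\mathbb R^{\sigma^2},\ M_0+\theta M_1+\rho M_2+\sum_e w_eM'_e\succeq0\Big\},$$

since only the span of the matrices $M'_e$ matters. Eliminate the quantifiers once, treating all matrix entries as parameters. This describes $R$ by sign conditions on polynomials whose number and degrees depend only on $\sigma$. Let $P$ be the product of those that are not identically zero in $(\theta,\rho)$. Then $P$ vanishes on the boundary of $R$, and its degree is at most a number $q(\sigma)$.

In both cases, distinct monomials $\theta^a\rho^b$ of $P$ have distinct values of $a+\alpha b$. In case (A), this holds because $\alpha$ is irrational. In case (B), an equality $a+\alpha b=a'+\alpha b'$ forces the denominator of $\kappa$ to divide $a-a'$, so $a=a'$ and $b=b'$. Thus $P(\theta,\theta^\alpha)$ is a nonzero analytic function on $(0,\infty)$, and it has finitely many zeros in $J$. ∎

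The next proposition contains the lower bound.

**Proposition 1.** *Let $\mathcal Z\subseteq\{0,1\}^m$ be nonempty and let $\Theta\subseteq J$ be uncountable. Suppose that*

$$\{x(z,\theta):z\in\mathcal Z,\ \theta\in\Theta\}\subseteq\mathcal X\subseteq\mathcal C_m .$$

*Then every admissible formulation of $\mathcal X$ has at least $|\mathcal Z|$ cones.*

*Proof.* Regard the inequalities of $\mathcal Q$ as additional cone constraints with $K_\nu=\mathbb R_+$. Let $N'$ be the resulting number of cones; after adding a redundant inequality, $N'\ge1$. We will find $|\mathcal Z|$ cones of dimension at least two.

*Step 1: Multipliers.* Let $Y$ be the set of feasible $v$ in (1), and choose $v^\circ$ in its relative interior. Replace $\mathcal F$ by $\mathcal F\cap\operatorname{aff}(Y)$. Replace each $K_\nu$ by its smallest face containing $A_\nu(v^\circ)$, regarded as a cone in its own span. This face contains $A_\nu(Y)$. Hence $Y$ is unchanged, and $v^\circ$ is now a Slater point.

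By Lagrange duality [19, Section 8.3], every affine function $g$ that is nonnegative on $\mathcal X$ has multipliers $\mu_\nu\in K_\nu^*$ such that

$$g(x)\ge\sum_\nu\langle\mu_\nu,A_\nu(v)\rangle\qquad\text{for all }v=(x,w)\in\mathcal F.\tag{4}$$

*Step 2: Uniform faces.* For $z\in\mathcal Z$ and $\theta\in\Theta$, choose $v(z,\theta)\in Y$ above $x(z,\theta)$. Write $A_\nu(z,\theta):=A_\nu(v(z,\theta))$. We process the finitely many pairs $(\nu,z)$ in turn, each time shrinking $\Theta$ to an uncountable subset.

Let $F_{\nu z}$ be a face of $K_\nu$ of least dimension that contains $A_\nu(z,\theta)$ for uncountably many $\theta\in\Theta$. Keep only those $\theta$. A face that does not contain $F_{\nu z}$ meets it in a face of smaller dimension. Therefore:

- **(P1)** A face that does not contain $F_{\nu z}$ contains $A_\nu(z,\theta)$ for at most countably many $\theta\in\Theta$.

Since $K_\nu$ is simple, deleting countably many $\theta$ gives the following property:

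- **(P2)** If a face of dimension other than one contains $A_\nu(z,\theta)$ for some $\theta\in\Theta$, then it contains $F_{\nu z}$.

After shrinking once more, $A_\nu(z,\theta)$ lies in the relative interior of $F_{\nu z}$ either for all $\theta\in\Theta$ or for none. In the second case, we say that cone $\nu$ *bends at* $z$. All these properties survive further shrinking.

If $\nu$ bends at $z$, then $F_{\nu z}\ne\{0\}$, so $A_\nu(z,\theta)\neq0$ by (P2). A nonzero point of a ray lies in its relative interior. Hence $\dim F_{\nu z}\ge2$.

*Step 3: Points below the graph.* For $z\in\mathcal Z$, let $R_z$ be the set of pairs $(\theta,\rho)$ for which some $v\in\mathcal F$ lies above $(\theta,\rho,z,\theta z)$ and satisfies

$$A_\nu(v)\in\operatorname{span}(F_{\nu z})\qquad\text{for all }\nu.\tag{5}$$

The set $R_z$ contains $(\theta,\varphi(\theta))$ for every $\theta\in\Theta$. By Lemma 3, after deleting finitely many $\theta$, these points are interior to $R_z$ for every $z$.

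Every uncountable set of reals contains a point at which it condenses from the right. So we can choose $\theta_0\in\Theta$ such that $\Theta\cap(\theta_0,\theta_0+\delta)$ is uncountable for all $\delta>0$. There exist $\eta>0$ and points $v_z\in\mathcal F$, $z\in\mathcal Z$, that satisfy (5) and lie above

$$(\theta_0,\ \varphi(\theta_0)-\eta,\ z,\ \theta_0z).$$

*Step 4: Separated scales.* Suppose that $\nu$ bends at both $z$ and $z'$. For $\theta\in\Theta$, let $G$ be the smallest face of $K_\nu$ containing $A_\nu(z,\theta_0)+A_\nu(z',\theta)$. This face contains both summands, so it is not $\{0\}$.

If $G$ is a ray, then it is the fixed ray spanned by $A_\nu(z,\theta_0)$. By (P1) applied to $(\nu,z')$, this happens for at most countably many $\theta$. Let $\Theta'$ be the set $\Theta\cap(\theta_0,\infty)$ with these exceptions removed for all triples $(\nu,z,z')$. It still accumulates at $\theta_0$.

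For $\theta\in\Theta'$ we have $\dim G\ge2$, so $G\supseteq F_{\nu z}$ by (P2). By (5), the vector $A_\nu(v_z)$ lies in the span of $G$. The sum that defines $G$ lies in its relative interior. Hence there is $M(\theta)>0$, common to all such triples, with

$$A_\nu(v_z)+M(\theta)\big(A_\nu(z,\theta_0)+A_\nu(z',\theta)\big)\in K_\nu.\tag{6}$$

Now choose $\theta_m>\theta_{m-1}>\dots>\theta_1$ in $\Theta'$, in this order, such that

$$M(\theta_k)\,\Gamma\,(\theta_{k-1}-\theta_0)<\eta/N'\qquad(k=1,\dots,m).\tag{7}$$

For $k\ge2$, this is achieved by taking $\theta_{k-1}$ close to $\theta_0$. For $k=1$, the left side is zero.

*Step 5: A private cone for each pattern.* Fix $z\in\mathcal Z$. Let $g$ be the chain function with breakpoints $\theta_0,\dots,\theta_m$ in which $\zeta_k$ is the literal of the $k$th variable that vanishes at $z$. Let $\mu_\nu$ be its multipliers.

Since $g(z,\theta_0)=0$, inequality (4) gives $\langle\mu_\nu,A_\nu(z,\theta_0)\rangle=0$ for every $\nu$. If $\nu$ does not bend at $z$, then $\mu_\nu$ vanishes at a relative interior point of $F_{\nu z}$, and hence on its span.

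At $v_z$, the function $g$ equals $-\eta$. By (4) and (5), some cone $\nu$ that bends at $z$ therefore satisfies

$$\langle\mu_\nu,A_\nu(v_z)\rangle\le-\eta/N'.$$

Suppose that this cone also bends at some $z'\in\mathcal Z\setminus\{z\}$. Let $k$ be the last index at which $z$ and $z'$ differ. Pairing (6) with $\mu_\nu$, and then using (4) and Lemma 2, we obtain

$$\frac\eta{N'}\le M(\theta_k)\langle\mu_\nu,A_\nu(z',\theta_k)\rangle\le M(\theta_k)\,g(z',\theta_k)\le M(\theta_k)\,\Gamma\,(\theta_{k-1}-\theta_0).$$

This contradicts (7). So for each $z\in\mathcal Z$, some cone bends at $z$ and at no other pattern in $\mathcal Z$. These cones are distinct and have dimension at least two. ∎

Theorem 1 now follows.

*Proof of Theorem 1.* Adding linear equations turns a formulation of $\operatorname{conv}(\mathcal S_n)$ into a formulation of the set $\mathcal C_{n-1}$ from Lemma 1. Admissibility and the number of cones are unchanged. Proposition 1 with $\mathcal Z=\{0,1\}^{n-1}$ gives the lower bound.

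By Lemma 1, the station hull is the convex hull of at most four arcs for each $z\in\{0,1\}^n$. For $z=0$, these arcs are segments. The hull of any other arc is an affine image of the compact region between the graph of $\varphi$ and its chord. The inequality $\rho\ge\varphi(\theta)$ reads $\rho^\kappa\ge\theta$ or $\theta^{1/(1+\kappa)}\rho^{\kappa/(1+\kappa)}\ge1$, and each of these is one power cone constraint. The disjunctive formulation homogenizes these descriptions and adds only linear constraints. ∎

**Remark 1.** For $\mathcal C_m$, the same construction uses $2^m$ power cones, so the minimum over admissible formulations is exactly $2^m$. This is the hull of a station with fixed suction pressure, one unit at full flow and $m$ adjustable units.

**Remark 2.** Suppose that each unit may also be switched off or reversed, as in [1]. The face in Lemma 1 is still a face of the resulting hull, because $f_n=\bar f_n$ forces all operating units to run forward. All switching and direction variables are constant on this face. Hence the lower bound persists even if they are required to be binary.

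**Remark 3.** The same face arises for a *single* compressor over $T$ periods. The objective $g_2$ in [1] is linearized by variables

$$d_t\ge|(\pi_{it}-\pi_{jt})-(\pi_{i,t-1}-\pi_{j,t-1})|,\qquad t=2,\dots,T.$$

In the hull of the resulting set, fix $d=0$, the same pressure bound in every period, and full flow in period $T$. With the bound chosen as in Lemma 1, this face is affinely isomorphic to $\mathcal C_{T-1}$. An admissible formulation therefore needs at least $2^{T-1}$ cones.

### 3.3 Polyhedral outer-approximation

Our second main result shows that a very small error removes the exponential growth.

**Theorem 2.** *Fix $\kappa\in(0,1)$ and $\Pi$. For all $n\ge1$ and $0<\varepsilon\le1/2$, there is a polytope $\mathcal Y\supseteq\operatorname{conv}(\mathcal S_n)$ with the following properties.*

1. *It has a linear extended formulation with $O(n^5\log^5(1/\varepsilon))$ inequalities. The implied constant depends only on $\kappa$ and $\Pi$.*
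2. *Every point of $\mathcal Y$ can be moved into $\operatorname{conv}(\mathcal S_n)$ by changing $\pi_i$ and $\pi_j$ by at most $\varepsilon$, with $f$ and $l$ unchanged.*

We construct a short list of nonnegative functions whose nonnegative combinations reproduce every valid inequality of $\mathcal C_n$, up to a small constant. The first lemma supplies the building blocks.

For an interval $I=[\theta',\theta'']$, let $\operatorname{ch}_I$ be the chord of $\varphi$ over $I$. Let $\mathcal K(I)$ be the cone generated by the following $4n+2$ functions, which are nonnegative on $\{0,1\}^n\times I$:

$$\zeta\,(\theta-\theta'),\quad \zeta\,(\theta''-\theta)\quad(\zeta\text{ a literal}),\qquad \operatorname{ch}_I(\theta)-\varphi(\theta),\qquad D(\theta,\theta').\tag{8}$$

**Lemma 4.** *An affine function $g$ of weight $\gamma$ belongs to $\mathcal K(I)$ in each of the following cases:*

1. *$\gamma\le0$ and $g\ge0$ on $\{0,1\}^n\times I$;*
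2. *$\gamma=1$ and $g\ge D(\cdot,\theta')$ on $\{0,1\}^n\times I$.*

*Proof.* (1) The function $g-|\gamma|(\operatorname{ch}_I-\varphi)$ is affine in $\theta$ and agrees with $g$ at both ends of $I$. It therefore equals

$$\frac{(\theta''-\theta)\,g(z,\theta')+(\theta-\theta')\,g(z,\theta'')}{\theta''-\theta'}.$$

An affine function of $z$ that is nonnegative on $\{0,1\}^n$ is a nonnegative combination of literals, which proves the claim.

(2) Apply part (1) to $g-D(\cdot,\theta')$. ∎

Next, we reduce all remaining valid inequalities to chain functions.

**Lemma 5.** *If $g$ has weight one and is nonnegative on $\mathcal C_n$, then it is a convex combination of chain functions plus an element of $\mathcal K(J)$.*

*Proof.* By Lemma 4, it suffices to find a convex combination of chain functions that is at most $g$ on $\{0,1\}^n\times J$.

Write $g=\varphi(\theta)-a(z)\theta+\beta(z)$ with $a$ and $\beta$ affine. After complementing some variables, $a$ is nondecreasing in each $z_k$. Nonnegativity of $g$ means that

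$$\beta(z)\ge\psi(z):=\max_{\theta\in J}\big(a(z)\theta-\varphi(\theta)\big)\qquad\text{on }\{0,1\}^n.$$

As a convex function of $a(z)$, the function $\psi$ is supermodular. For an ordering $\omega$ of the variables, let $\beta_\omega$ be the affine function that agrees with $\psi$ along the corresponding chain of $n+1$ vertices from $\mathbf 0$ to $\mathbf 1$.

By Lovász's theorem [7], the concave envelope of $\psi|_{\{0,1\}^n}$ is $\min_\omega\beta_\omega$. Thus $\beta\ge\min_\omega\beta_\omega$ on $[0,1]^n$. By the minimax theorem, $\beta$ dominates a convex combination of the $\beta_\omega$ there. We may therefore assume that $\beta=\beta_\omega$ and that $\omega$ is the natural order.

Let $a_0\le\dots\le a_n$ be the values of $a$ along the chain. Let $\theta_k$ maximize $a_k\theta-\varphi(\theta)$ over $J=[\underline\theta,\bar\theta]$, so that $\theta_0\le\dots\le\theta_n$. At the $k$th vertex of the chain, $g$ equals

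$$D(\theta,\theta_k)+e_k^-(\theta-\underline\theta)+e_k^+(\bar\theta-\theta),$$

where $e_k^-=\max\{0,\varphi'(\underline\theta)-a_k\}$ and $e_k^+=\max\{0,a_k-\varphi'(\bar\theta)\}$. Since $g$ is affine in $z$, it exceeds the chain function (2) with $\zeta_k=z_k$ by

$$(\theta-\underline\theta)\Big(e_0^-+\sum_kz_k(e_k^--e_{k-1}^-)\Big)+(\bar\theta-\theta)\Big(e_0^++\sum_kz_k(e_k^+-e_{k-1}^+)\Big).$$

The sequence $e^-$ is nonincreasing and $e^+$ is nondecreasing. Hence the two large brackets are at least $e_n^-\ge0$ and $e_0^+\ge0$, respectively. ∎

We now split $J$ into cells at many scales. There are exponentially many cells, but for a given chain function only $O(n)$ cells per scale lie near a breakpoint. All cells of one scale are linearly equivalent, so cells with congruent indices can share the same generators.

**Proposition 2.** *There are constants $C>0$ and $B\ge3$, depending only on $\alpha$ and $J$, with the following property. For every integer $L\ge1$, there is a set $\mathcal D$ of $O(n^5L^5)$ nonnegative functions on $\{0,1\}^n\times[\underline\theta,\bar\theta)$ such that, for every chain function $g$, the function $g+CB^{-2L}$ is a nonnegative combination of members of $\mathcal D$.*

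*Proof.* After rescaling the coordinates, $J=[1,e^\lambda]$. We write $\theta=e^{\lambda s}$ and describe points and intervals by the parameter $s$. A translation of $s$ multiplies $\theta$ and $\varphi(\theta)$ by positive constants. It therefore maps the generators (8) of an interval to positive multiples of the generators of the translated interval.

Since $\varphi''>0$, there are constants $0<c\le C$ such that

$$c(s-u)^2\le D(e^{\lambda s},e^{\lambda u})\le C(s-u)^2\qquad\text{for }s,u\in[-1,2].\tag{9}$$

Fix an integer $B$ with $cB^2\ge9C$, and put $\delta_d=B^{-d}$.

*Step 1: The list.* The *cells* of level $d$ are the intervals $[j\delta_d,(j+1)\delta_d]$ with *index* $0\le j<B^d$. Each cell is the union of $B$ *children* of the next level. The *window* of a cell is $[(j-1)\delta_d,(j+2)\delta_d]$. For $s\in[0,1)$, define

$$j_d(s):=\lfloor s/\delta_d\rfloor,\qquad t_d(s):=s-j_d(s)\delta_d .$$

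Let $\mathcal K_d$ be the cone generated by (8) for the cell $[0,\delta_d]$. Put

$$X:=2+\lceil8B^2(n+1)^2L^2\log_2B\rceil.$$

The set $\mathcal D$ consists of the functions

$$\mathbf 1\big[j_d(s)\equiv e \pmod{Bp}\big]\cdot h(z,t_d(s)),\tag{10}$$

where $1\le d\le L$, $1\le p\le X$, $0\le e<Bp$, and $h$ is a generator of $\mathcal K_d$. These functions are nonnegative, and there are $O(nLX^2)=O(n^5L^5)$ of them.

*Step 2: Localization.* Fix a chain function $g$. Let $I$ be a cell of level $d$ with window $[a,b]$. For $s\in I$, let $G_I(z,s)$ be the part of the integral (3) that lies over this window:

$$G_I=D(\theta,e^{\lambda a})+\int_{e^{\lambda a}}^{e^{\lambda b}}\varphi''(t)(t-\theta)\chi(t)\,dt.$$

This is an affine function of weight one, and $G_{[0,1]}=g$. On $I$, Lemma 2 and (9) give

$$0\le G_I\le D(\theta,e^{\lambda a})+D(\theta,e^{\lambda b})\le8C\delta_d^2.$$

By (9), the last generator in (8) is at most $C\delta_d^2$ on $I$. Lemma 4 therefore yields

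$$8C\delta_d^2-G_I\in\mathcal K(I),\qquad G_I+C\delta_d^2\in\mathcal K(I).\tag{11}$$

Now let $I'$ be a cell of level $d\ge1$ with parent $I$. The window of $I'$ lies in that of $I$. Hence $G_I-G_{I'}$ is nonnegative on $I'$. It has weight zero, so

$$G_I-G_{I'}\in\mathcal K(I').\tag{12}$$

Suppose, in addition, that the window $[a,b]$ of $I$ contains no breakpoint of $g$. For each $z$, the function $\chi$ is then constant on this window. So $G_I$ equals $D(\theta,e^{\lambda a})$ or $D(\theta,e^{\lambda b})$, and both are at least $c\delta_{d-1}^2\ge9C\delta_d^2$ on $I$. In this case, Lemma 4 gives

$$G_I-8C\delta_d^2\in\mathcal K(I').\tag{13}$$

*Step 3: Hashing.* We *mark* the cell $[0,1]$, and every cell of level $1,\dots,L$ whose parent's window contains a breakpoint. A point lies in at most four windows of one level. Hence each level has at most $4B(n+1)$ marked cells.

Let $\Delta$ be the product of the positive index differences over all pairs of marked cells of equal level. There are at most $8B^2(n+1)^2L$ factors, each less than $B^L$. Thus $\Delta<2^{X-1}$.

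Since $\operatorname{lcm}(1,\dots,X)\ge2^{X-1}$ [20], some $p\le X$ does not divide $\Delta$. Fix such a $p$. The marked cells of each level then have distinct indices modulo $p$.

*Step 4: Telescoping.* For $0\le d\le L$, define

$$\Phi_d(z,s):=\begin{cases}G_I\big(z,\ j\delta_d+t_d(s)\big)&\text{if a marked cell $I$ of level $d$ has index } j\equiv j_d(s)\pmod p,\\[2pt] 8C\delta_d^2&\text{otherwise.}\end{cases}$$

The cell $I$ is unique when it exists, but it need not contain $s$. Since $\Phi_0=g$, we have

$$g+C\delta_L^2=\sum_{d=1}^L(\Phi_{d-1}-\Phi_d)+(\Phi_L+C\delta_L^2).\tag{14}$$

Fix $d\ge1$ and a residue $e$, and consider only those $s$ with $j_d(s)\equiv e\pmod{Bp}$. The residue $e$ determines $j_d(s)\bmod p$, $j_{d-1}(s)\bmod p$, and the last digit $j_d(s)\bmod B$. Moreover, $t_{d-1}(s)=t_d(s)+(e\bmod B)\delta_d$. On this set, $\Phi_{d-1}$ and $\Phi_d$ are therefore fixed functions of $(z,t_d(s))$, and we regard them as such.

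By (11) and translation invariance, both $8C\delta_d^2-\Phi_d$ and $\Phi_d+C\delta_d^2$ lie in $\mathcal K_d$. This also holds when $\Phi_d$ is the constant. We claim that $\Phi_{d-1}-\Phi_d\in\mathcal K_d$ as well.

If $\Phi_{d-1}$ is the constant $8C\delta_{d-1}^2$, the claim follows from

$$\Phi_{d-1}-\Phi_d=(\Phi_{d-1}-8C\delta_d^2)+(8C\delta_d^2-\Phi_d).\tag{15}$$

Otherwise, $\Phi_{d-1}$ comes from a marked cell $I$ with index $j$. Let $I'$ be its child with index $j'=Bj+(e\bmod B)$. Then $j'\equiv j_d(s)\pmod p$ and $\Phi_{d-1}=G_I(z,j'\delta_d+t_d(s))$. There are two cases:

- If $I'$ is marked, then $\Phi_d$ comes from $I'$ by uniqueness. The claim follows from (12).
- If $I'$ is not marked, then the window of $I$ contains no breakpoint. The claim follows from (13) and (15).

Summing over the residues $e$ shows that every term of (14) is a nonnegative combination of the functions (10). ∎

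It remains to turn the list $\mathcal D$ into a linear program.

*Proof of Theorem 2.* First consider one set $\mathcal C_n$ whose interval $J$ has positive length. Add the generators of $\mathcal K(J)$ to $\mathcal D$. Let $V$ be the finite-dimensional space spanned by $\mathcal D$ and the affine functions. Define

$$\mathcal P:=\big\{\big(\Lambda(\theta),\Lambda(\varphi),\Lambda(z),\Lambda(\theta z)\big):\ \Lambda\in V^*,\ \ \Lambda(1)=1,\ \ \Lambda(h)\ge0\ \ \forall h\in\mathcal D\big\}.$$

This is a projection of a polyhedron with $|\mathcal D|$ inequalities. Point evaluations are feasible choices of $\Lambda$, and $\mathcal P$ is closed and convex. Hence $\mathcal P\supseteq\mathcal C_n$.

Let $x\in\mathcal P$, and let $g$ be an affine function that is nonnegative on $\mathcal C_n$. If its weight is nonpositive, then $g(x)\ge0$ by Lemma 4. If its weight is one, then $g(x)\ge-CB^{-2L}$ by Lemma 5 and Proposition 2.

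The valid inequalities of weight zero describe the projection of $\mathcal C_n$ along the $\rho$-axis. So the line through $x$ in this direction meets $\mathcal C_n$ in a nonempty segment $[\rho^-,\rho^+]$. The inequalities of negative and positive weight give

$$\rho^--CB^{-2L}\le\rho(x)\le\rho^+.$$

Thus a change of at most $CB^{-2L}$ in $\rho$ alone moves $x$ into $\mathcal C_n$.

Apply this construction to each of the at most four pieces in Lemma 1. A piece whose interval is a single point is an affine image of a cube and needs no approximation. A change in $\rho$ affects only one squared pressure, so some $L=O(\log(1/\varepsilon))$ makes the pressure error at most $\varepsilon$.

Let $\mathcal Y$ be the convex hull of the resulting polytopes. The error bound is preserved by convex combinations. The disjunctive formulation [3] of $\mathcal Y$ uses the inequalities of the pieces and at most four more. ∎

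## 4 Conclusion

We determined how the power cone description of a compressor in [1] scales to $n$ parallel units. For irrational exponents, its disjunctive extension uses the fewest possible power or exponential cones up to a factor of eight, and semidefinite constraints do not change this. In contrast, for every exponent, linear inequalities alone reach accuracy $\varepsilon$ at a size polynomial in $n$ and $\log(1/\varepsilon)$.

Two limitations suggest further work. For a fixed rational exponent, such as the value $0.114$ used in [1], Theorem 1 covers formulations by second-order, power and exponential cones, but not those with large semidefinite blocks. Also, Theorem 2 is an existence result with real coefficients, and we have not optimized its polynomial. A smaller, efficiently constructible version would be needed for use in network optimization.
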